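# A note on a universal generator of doubly logarithmic complexity for integer-valued random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact generator is given for an arbitrary integer-valued random variable specified by its characteristic function. The rejection algorithm of Barabesi and Pratelli (2012) needs a finite second moment and computes on average $A_m$ Fourier integrals, where the rejection constant $A_m$ may be arbitrarily large. The present generator needs no moment assumption and, whenever their algorithm applies, computes on average $O(\log\log(4+A_m))$ integrals. This order cannot be improved. A variant restricted to closed-form Dirichlet kernels computes $O(\log(2+A_m))$ integrals. As an application, the expected complexity is shown to be uniformly bounded over the Poisson-Tweedie distributions of a given index in $(0,1)$, including those with infinite mean.

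**1. Introduction.** Many discrete distributions have a simple characteristic function and an intractable probability function. For such distributions, Barabesi and Pratelli (2012) adapt the method of Devroye (1981) and obtain a universal rejection algorithm. Their main theorem (Result 2 in their paper) dominates the probability function of a square-integrable random variable by $A_m$ times an explicit probability function with a flat centre and quadratically decreasing tails. A variate therefore costs on average $A_m$ Fourier integrals. They suggest the removal of square-integrability as a topic for further research. Related dominating functions are studied by Barabesi and Pratelli (2015), and other generators based on transforms by Devroye (1991).

Unimodal dominating functions have an intrinsic limitation. If a random variable equals $0$ or $n$ with equal probabilities, every such function has mass at least $(n+1)/2$. The usual alternative is to recover the distribution function from the transform and to invert it by binary search (see *e.g.* Diakonikolas *et al.*, 2016). However, the expected number of comparisons is then at least the entropy, which is unbounded even in the Poisson family.

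This note gives an exact generator for every integer-valued random variable $X$. For any integer $m$ and any upper bound $c\le 1$ on the probability function, its expected number of Fourier integrals is at most an absolute constant times

$$\mathrm E[\log\log(4+c|X-m|)]\,.$$

Under the assumptions of Barabesi and Pratelli (2012), this is $O(\log\log(4+A_m))$. As in their algorithm, integrals and real arithmetic are regarded as exact. The complexity counts integrals, and it is not a bound on computing time. Since our kernels are more elaborate than theirs, we also show that elementary closed-form kernels already reduce $A_m$ to $O(\log(2+A_m))$.

Several ideas are borrowed from other fields. Dividing the masses by uniform variates is the precision sampling of Andoni *et al.* (2011) and Jowhari *et al.* (2011). Samplers of this kind, including that of Jayaram and Woodruff (2018), work on $N$ points with a polylogarithmic number of non-adaptive linear measurements and allow a small error in the output law. The location of a dominant coordinate with $O(\log\log N)$ adaptive measurements is due to Indyk *et al.* (2011), and we use a version of their scheme based on phase ratios, as is customary in sparse Fourier algorithms. The bias is removed with the Bernoulli factory of Huber (2016). The points specific to this note are a trial whose bias at a given point can itself be simulated, which yields exactness, and a stopping rule which makes the cost depend on the shape of the distribution rather than on its range.

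Section 2 contains the generator and the main result, and Section 3 the variant with closed-form kernels. Optimality is proved in Section 4. Section 5 deals with the log-concave and Poisson-Tweedie families, and Section 6 concludes.

**2. The proposed method.** Let $X$ be an integer-valued random variable (r.v.), and denote its probability function (p.f.) by $p_X$ and its characteristic function (c.f.) by $\phi_X$. For a finitely supported $g:\mathbb Z\to\mathbb C$, the inversion formula gives

$$\mathrm E[g(X)]=\frac1{2\pi}\int_{-\pi}^{\pi}\phi_X(t)\sum_y g(y)e^{-ity}\,\mathrm dt\,.\tag{1}$$

One evaluation of (1) is called an *integration*, and the *cost* of a procedure is its number of integrations.

Barabesi and Pratelli (2012) prove that, if $\mathrm E[X^2]<\infty$ and $m\in\mathbb Z$, then

$$p_X(x)\le\min\big(c,\,k(x-m)^{-2}\big)\,,\qquad x\in\mathbb Z\,,\tag{2}$$

with $c=\pi^{-1}\int_0^\pi|\phi_X(t)|\,\mathrm dt$ and $k=k_m=\pi^{-1}\int_0^\pi|\phi''_{X-m}(t)|\,\mathrm dt$. Given any $c\in(0,1]$ and $k\geq0$ satisfying (2), their method has expected cost

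$$A=2(\sigma c+k/\sigma)\,,\qquad \sigma=\mathrm{Round}(\sqrt{k/c})+1/2\,,$$

and $A_m$ is the value of $A$ for the two integrals above. Note that $4\sqrt{ck}\le A\le4\sqrt{ck}+2$.

Throughout, $C$ is an absolute constant which may change from line to line, and

$$L(v)=\log_2\log_2(4+v)\,,\qquad v\ge0\,.$$

The function $L$ is increasing, concave and not smaller than $1$. Both $L(uv)$ and $L(u+v)$ are at most $L(u)+L(v)$. Indeed, $4+uv$ and $4+u+v$ are at most $(4+u)(4+v)$, and the sum of two numbers not smaller than $2$ is at most their product.

We first show that a bias which is unknown, but can be simulated, may be removed exactly. A *trial* is a randomized procedure which either returns an integer or fails, and a *$\rho$-coin* is a Bernoulli variate with mean $\rho$.

**Result 1.** Let $w$ be a p.f. Suppose that a trial with expected cost $t_0$ returns each $x$ with probability $\kappa w(x)\rho(x)$, where $\kappa>0$ and $3/4\le\rho(x)\le1$. Suppose also that, when $w(x)>0$, a $\rho(x)$-coin can be generated with expected cost $t(x)$. Then a variate with p.f. $w$ can be generated with expected cost at most

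$$\frac{2t_0}{\kappa}+76\sum_x w(x)t(x)\,.$$

**Proof.** Theorem 1 of Huber (2016), with multiplier $2$ and margin $1/2$, gives an algorithm which, for every unknown $q\le1/4$, produces a $2q$-coin from at most $38$ independent $q$-coins on average. We apply it with $q=1-\rho(x)$.

Run a trial. If it returns $x$, draw $G$ with $P(G=n)=2^{-n-1}$ for $n\ge0$, and accept $x$ if $G$ independent $2q$-coins all equal $1$ (this use of power series follows Nacu and Peres, 2005). The acceptance probability is

$$\sum_{n\ge0}2^{-n-1}(2q)^n=\frac1{2\rho(x)}\,.$$

Hence one iteration outputs $x$ with probability $\kappa w(x)/2$. Since $\mathrm E[G]=1$, Wald's identity bounds the expected cost of an iteration by $t_0+38\kappa\sum_xw(x)t(x)$. Repetition until acceptance takes $2/\kappa$ iterations on average and gives the p.f. $w$. A second use of Wald's identity completes the proof. $\square$

Now let $I$ be a subset of an interval of $N$ integers, such that $P(X\in I)$ is known and positive. Let $w$ be the p.f. of $X$ given $X\in I$, so that any sum $\sum_{y\in I}g(y)w(y)$ costs one integration. For $h,n\ge0$ put

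$$\varepsilon=\frac1{200}\,,\qquad M_h=2^{2^h},\qquad r_n=2^{-4((5/4)^n-1)}\,.$$

Then $r_0=1$, $r_{n+1}=r_n^{5/4}/2$, $r_n\le2^{-n}$ and $r_{4h+8}\le M_h^{-16}$.

The trial uses $\theta,\eta$ uniform on $[0,1]$, angles $\tau,\omega,\omega_0,\omega_1,\dots$ uniform on $[0,2\pi]$, and fair signs $\xi_0,\xi_1,\dots$, all independent. With braces denoting the fractional part, for $y\in I$ let

$$U_y=\{\theta y+\eta\}\,,\qquad z_y=\frac{w(y)}{U_y}\,,\qquad h(y)=\min\{h\ge0:U_y\le M_h/N\}\,.$$

The trial looks for a point with $z_y\ge1/\varepsilon$ in three steps.

*Step 1.* For $h=0,1,\dots$ compute

$$R_h=\sum_{y:\,h(y)>h}\xi_{h(y)}z_ye^{i\omega y}\,,$$

and stop at the first index $H$ such that $|R_H|<1$. This index exists, since $R_h=0$ when $M_h\ge N$.

*Step 2.* Set $\zeta_0=0$ and write

$$D_n=\{y\in I:h(y)\le H,\ |e^{i\tau y}-\zeta_n|\le r_n\}\,,\qquad F_n(t)=\sum_{y\in D_n}z_ye^{ity}\,.$$

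For $n=0,\dots,4H+7$ compute $\zeta_{n+1}=F_n(\omega_n+\tau)/F_n(\omega_n)$. The trial fails if a denominator vanishes.

*Step 3.* If $D_{4H+8}$ consists of a single point $y$, compute $w(y)$ and return $y$ provided that $U_y\le\varepsilon w(y)$. In all other cases the trial fails.

Each value of $R_h$ or $F_n$ is one integration, so the cost is at most $9H+18$. Since $U_x$ is uniform, the trial returns $x$ with probability $\varepsilon w(x)\rho(x)$, where

$$\rho(x)=P\big(x\text{ is returned}\mid U_x\le\varepsilon w(x)\big)\,.$$

Moreover, $U_x$ is independent of $\theta$. A $\rho(x)$-coin is therefore obtained by drawing $u$ uniformly on $(0,\varepsilon w(x))$, running a fresh trial with $\eta=\{u-\theta x\}$, and recording whether it returns $x$.

**Result 2.** Let $\Lambda=\sum_yw(y)L(Nw(y))$. The expected cost of the trial is at most $C\Lambda$. If $w(x)>0$, then $\rho(x)\ge3/4$, and the expected cost of the $\rho(x)$-coin is at most $C(\Lambda+L(Nw(x)))$.

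**Proof.** For $U$ uniform on $[0,1]$ and $a,v>0$, we shall use

$$\mathrm E[\min(1,a^2/U^2)]\le2a\,,\qquad \mathrm E[U^{-2}\mathbf 1(U>v)]\le1/v\,.\tag{3}$$

Condition on $U_x=u\le\varepsilon w(x)$. Then $z_x\ge1/\varepsilon$, while each $U_y=\{u+\theta(y-x)\}$ with $y\ne x$ is still uniform. For the moment fix $\theta$ as well, and put $B^2=\sum_{y\ne x}z_y^2$.

Let $R_h'$ be $R_h$ with the term in $x$ omitted. Then $R'_h=\sum_{l>h}\xi_l\Delta_l$, where $\Delta_l$ is the sum of $z_ye^{i\omega y}$ over the $y\neq x$ with $h(y)=l$. By orthogonality, $\sum_l\mathrm E[|\Delta_l|^2]=B^2$. Kolmogorov's maximal inequality, applied given $\omega$, yields

$$P\big(\max_h|R'_h|>z_x/2\big)\le4\varepsilon^2B^2\,.$$

Outside this event, $|R_h|\ge z_x/2\ge1$ for all $h<h(x)$. Thus $H\ge h(x)$, that is, $x\in D_0$.

Next, for $y\ne x$ and $0<r\le1$,

$$P\big(|e^{i\tau y}-e^{i\tau x}|\le2r\big)=\frac2\pi\arcsin r\le r\,.\tag{4}$$

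Hence $V_n=\sum_{y\ne x}z_y^2\,\mathbf 1(|e^{i\tau y}-e^{i\tau x}|\le2r_n)$ has mean at most $r_nB^2$. Suppose that round $n$ of Step 2 is reached with $x\in D_n$, so that $|e^{i\tau y}-e^{i\tau x}|\le2r_n$ for all $y\in D_n$. The term in $x$ cancels from both

$$\alpha_n=F_n(\omega_n)-z_xe^{i\omega_nx}\qquad\text{and}\qquad\beta_n=F_n(\omega_n+\tau)-e^{i\tau x}F_n(\omega_n)\,.$$

By orthogonality, the means of $|\alpha_n|^2$ and $|\beta_n|^2$ over the fresh angle $\omega_n$ are at most $V_n$ and $4r_n^2V_n$. If $|\alpha_n|\le z_x/2$ and $|\beta_n|\le z_xr_{n+1}/2$, then $F_n(\omega_n)\neq0$ and

$$|\zeta_{n+1}-e^{i\tau x}|=\frac{|\beta_n|}{|F_n(\omega_n)|}\le r_{n+1}\,,$$

so that $x\in D_{n+1}$. By Markov's inequality, the probability that $x$ lies in $D_0$ and is lost during Step 2 is at most

$$\varepsilon^2B^2\sum_{n\ge0}\Big(4r_n+\frac{16r_n^3}{r_{n+1}^2}\Big)=\varepsilon^2B^2\sum_{n\ge0}\big(4r_n+64r_n^{1/2}\big)\le227\,\varepsilon^2B^2\,.$$

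We now average over $\theta$. By (3), the probability that $x$ does not reach $D_{4H+8}$ is at most

$$\mathrm E[\min(1,256\,\varepsilon^2B^2)]\le\sum_{y\ne x}\mathrm E\big[\min\big(1,(16\varepsilon w(y)/U_y)^2\big)\big]\le32\varepsilon=0.16\,.$$

If $D_{4H+8}$ contains $x$ and another point $y$, then for some $h$ we have both $U_y\le M_h/N$ and $|e^{i\tau y}-e^{i\tau x}|\le2r_{4h+8}$. By (4) and a union bound over $y$ and $h$, this has probability at most $\sum_hM_h^{-15}<0.01$. Therefore $\rho(x)\ge3/4$.

It remains to bound the mean of $H$. In the unconditioned trial, orthogonality in $\omega$ and (3) give

$$P(H>h)\le P(|R_h|\ge1)\le\mathrm E\Big[\min\Big(1,\sum_{h(y)>h}z_y^2\Big)\Big]\le\sum_yw(y)\min\Big(2,\frac{Nw(y)}{M_h}\Big)\,.\tag{5}$$

At most $2L(v)$ indices $h$ satisfy $M_h<v$, and the sum of $v/M_h$ over the remaining indices is at most $2$. Summing (5) over $h$ thus gives $\mathrm E[H]\le6\Lambda$.

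Given $U_x=u\le\varepsilon w(x)$, the point $x$ does not occur in $R_h$ once $M_h\ge Nw(x)$. Since the other $U_y$ are uniform, (5) remains valid for these $h$. The conditional mean of $H$ is therefore at most $2L(Nw(x))+6\Lambda$. $\square$

In particular, the output $Z$ of the first successful trial satisfies

$$w(x)\le\tfrac43\,p_Z(x)\,.$$

This inequality plays the role of the domination in Barabesi and Pratelli (2012), with an absolute constant in place of $A_m$.

To cover all the integers, fix $m\in\mathbb Z$ and $s\ge1$, and consider the blocks

$$I_0=\{x:|x-m|\le s\}\,,\qquad I_j=\{x:2^{j-1}s<|x-m|\le2^js\}\,,\quad j\ge1\,.$$

The block $I_j$ lies in an interval of $N_j\le3\cdot2^js$ integers. Put $\pi_j=P(X\in I_j)$. The generator is the following.

```
generate U uniformly on [0,1]
find the least J with P(|X − m| ≤ 2^J s) ≥ U,
     by testing j = 0,1,2,4,8,... and then bisecting
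compute π_J and set I := I_J, N := N_J
repeat
     run trials until one of them returns a value x
     generate G with P(G = n) = 2^(−n−1), n ≥ 0
     generate G coins with mean 2(1 − ρ(x)), as in Result 1
until all the G coins equal 1
return x
```

The next statement is the main result of the note.

**Result 3.** For every integer-valued r.v. $X$, every $m\in\mathbb Z$ and every $s\ge1$, the generator halts almost surely and its output has p.f. $p_X$. Its expected cost is at most

$$C\,\mathrm E\big[L(|X-m|/s)+L(s\,p_X(X))\big]\,.\tag{6}$$

If $\max_xp_X(x)\le c\le1$ and $s=1/c$, the expected cost is at most $C\,\mathrm E[L(c|X-m|)]$. If in addition (2) holds, it is at most $CL(A)$.

**Proof.** The index $J$ is almost surely finite and equals $j$ with probability $\pi_j$. Given $J=j$, Results 1 and 2 show that the output has the law of $X$ given $X\in I_j$, and that the loop has finite expected cost, at most

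$$C\,\mathrm E[L(N_jp_X(X)/\pi_j)\mid X\in I_j]\,.$$

This proves termination and exactness, and we may identify $X$ with the output.

Finding $J$ and $\pi_J$ costs at most $C\log(2+J)\le CL(2^J)$. Moreover,

$$\frac{N_Jp_X(X)}{\pi_J}\le3\cdot4^J\cdot s\,p_X(X)\cdot\frac{2^{-J}}{\pi_J}\,,\qquad 2^J\le1+\frac{2|X-m|}s\,,\qquad\mathrm E\Big[\frac{2^{-J}}{\pi_J}\Big]\le2\,.\tag{7}$$

The subadditivity properties of $L$ and Jensen's inequality now give (6). For $s=1/c$, the second term in (6) is at most $L(1)$.

Finally, assume (2). Since $\sigma$ is a half-integer, convexity gives $\sum_{n>\sigma}n^{-3/2}\le\int_\sigma^\infty v^{-3/2}\,\mathrm dv=2\sigma^{-1/2}$. Splitting at $|X-m|=\sigma$, we obtain

$$\mathrm E\big[(c|X-m|)^{1/2}\big]\le(c\sigma)^{1/2}(1+4k/\sigma)\le(A/2)^{1/2}(1+2A)\,.\tag{8}$$

The last claim follows from $L(v)\le2L(\sqrt v)$ and Jensen's inequality. $\square$

The values of $m$ and $s$ affect only the cost, and neither $k_m$ nor any derivative of $\phi_X$ is needed. With $m=0$ and $s=1$ there is no set-up at all, and the expected cost is finite as soon as $\mathrm E[\log\log(4+|X|)]<\infty$.

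**3. A variant with closed-form kernels.** The kernels of Section 2 are explicit finite sums, but we have no closed form for them. In contrast, if $g$ is the indicator of an arithmetic progression $\{x_0+ql:0\le l<n\}$, the kernel in (1) is the Dirichlet kernel

$$e^{-it(x_0+q(n-1)/2)}\,\frac{\sin(nqt/2)}{\sin(qt/2)}\,.\tag{9}$$

Barabesi and Pratelli (2012) use the case $n=1$, and binary search uses the case $q=1$. A random choice of $q$ gives the following bound.

**Result 4.** Let $m\in\mathbb Z$ and $\max_xp_X(x)\le c\le1$. There is an exact generator, halting almost surely, which uses only the kernels (9) and has expected cost at most $C\,\mathrm E[\log(2+c|X-m|)]$. If (2) holds, this is at most $C\log(2+A)$.

**Proof.** Choose the block as in Section 2 with $s=1/c$. Let $M=\max(M_*,\lceil Nc/\pi_J\rceil)$, where $M_*$ is a large absolute integer, so that $w\le M/N$. We show that a variate with p.f. $w$ can be generated with expected cost at most $C\log M$. Since $Nc/\pi_J\le3\cdot4^J\cdot2^{-J}/\pi_J$, both claims then follow from (7), (8) and Jensen's inequality.

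The block $I$ is a union of at most two intervals, so the $w$-mass of a progression costs at most two integrations. By successive halving, one can therefore draw from $w$ conditioned on a progression of $n$ terms with cost at most $C\log(1+n)$. This settles the case $N<M^5$.

Otherwise put $Q=\lfloor N/M\rfloor\ge M^4$. Let $\mathcal Q$ be the set of integers in $(N/M^2,Q]$ having no prime factor up to $M^2$. Uniformly for $v\ge z\ge2$, the number of positive integers up to $v$ having no prime factor up to $z$ is

$$\frac{v\,\omega_{\mathrm B}(\log v/\log z)-z}{\log z}+O\Big(\frac v{\log^2z}\Big)\,,$$

where the Buchstab function $\omega_{\mathrm B}$ is at least $1/2$ (Tenenbaum, 1995, Chapter III.6). Hence, for $M_*$ large enough,

$$|\mathcal Q|\ge\frac Q{6\log M}-\frac{2Q}M\ge\frac Q{7\log M}\,.$$

An integer $0<d<N$ has at most one divisor in $\mathcal Q$. Indeed, if $d=ql=q'l'$ with $q,q'\in\mathcal Q$, then $l,l'<M^2$ are coprime to $qq'$, so that $q$ and $q'$ divide each other.

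Let $q$ be uniform on $\mathcal Q$, and let $W_q(x)$ be the $w$-mass of the residue class of $x$ modulo $q$. For $x\in I$,

$$\mathrm E[W_q(x)]\le w(x)+\frac1{|\mathcal Q|}\le\frac{8\log M}Q\,.$$

With $\Delta=32(\log M)/Q$, Markov's inequality gives $\rho(x):=P(W_q(x)\le\Delta)\ge3/4$. A $\rho(x)$-coin costs at most two integrations.

The trial is now as follows. Draw $q$, and independently draw $r$ uniformly on $\{0,\dots,Q-1\}$. Fail if $r\ge q$ or $W_q(r)>\Delta$. Otherwise, with probability $W_q(r)/\Delta$, return a draw from $w$ conditioned on the class of $r$, and fail with the remaining probability.

This trial returns $x$ with probability $\kappa w(x)\rho(x)$, where $\kappa=1/(Q\Delta)=1/(32\log M)$. The final draw concerns at most $M^2$ points and takes place with probability at most $\kappa$. Hence the expected cost of the trial is at most $C$, and Result 1 gives the bound $C\log M$. $\square$

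The order $\log A$ cannot be improved in general if only probabilities of sets are computed. For $c=1$, inequality (2) admits $2\lfloor\sqrt k\rfloor+1$ point masses. An exact generator must identify each of them from answers in $\{0,1\}$, which takes at least $\log_2(2\lfloor\sqrt k\rfloor+1)$ integrations on average for one of them.

**4. Optimality of the complexity.** We now check that no other choice of kernels improves the order in Result 3. A generator is here any measurable randomized procedure which knows $m$, $c$ and $k$, and has access to the law only through adaptively chosen integrations.

The argument by growth of information follows Price and Woodruff (2013), who hide a point mass in Gaussian white noise. That noise is signed and its total variation grows with the number of points, so it does not produce a p.f. We replace it with positive masses on infinitely many scales.

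**Result 5.** There are absolute constants $A_*,C_*>0$ with the following property. Let $A\ge A_*$, and suppose that, for every p.f. satisfying (2), the output law of a generator is within total variation distance $1/4$ of that p.f. Then its expected cost is at least $C_*\log\log A$ for some p.f. satisfying (2).

**Proof.** *Reduction.* Put $d=\lceil1/c\rceil$ and $N=\lfloor\sqrt{ck/2}\rfloor$, so that $N\ge A/6$ for large $A$. Given a p.f. $w$ on $\Omega=\{0,\dots,N-1\}$, spread each mass $w(y)$ evenly over $m+dy+\{0,\dots,d-1\}$. The resulting p.f. satisfies (2), because $1/d\le c$ and $dN^2\le k$. Each integration amounts to two real linear functionals of $w$.

Let $K<\infty$ bound the expected cost for all these laws, and truncate the generator after $\lfloor4K\rfloor$ integrations. By Markov's inequality, if $w(y)\ge0.95$, the truncated generator identifies $y$ with probability at least $0.45$.

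Let $Z$, $Z'$ and $S_{jl}$ be uniform on $\Omega$, and let $G_{jl}$ be standard Normal, all independent. With $e_x$ denoting a coordinate vector of $\mathbb R^\Omega$, put

$$W=e_Z+\sum_{j\ge10}\sum_{l=1}^{2^j}4^{-j}(j+G_{jl})\,e_{S_{jl}}\,.$$

With probability at least $0.99$, we have $|G_{jl}|\le j$ for all $j,l$. In that case $W\ge0$ and the double sum has mass at most $\sum_{j\ge10}2j2^{-j}<0.05$. One further functional gives the total mass of $W$ and allows us to normalize it.

After fixing the random input of the generator, we thus have a deterministic strategy which finds $Z$ with probability at least $0.4$ from $T=2\lfloor4K\rfloor+1$ observations

$$Y_n=\sum_xg_n(x)W(x)\,,$$

where the real vector $g_n$ depends on $Y_1,\dots,Y_{n-1}$. We may assume that $T\le N$ and, by replacing redundant observations, that the $g_n$ are linearly independent.

Given $Z$ and $S=(S_{jl})$, the vector $W$ is Gaussian with mean $e_Z+\mu$, where $\mu$ depends only on $S$. Its coordinates are independent, with almost surely positive variances $v(x)=\sum_{j,l}16^{-j}\mathbf 1(S_{jl}=x)$. Let $f_1,\dots,f_T$ be the Gram-Schmidt orthonormalization of $g_1,\dots,g_T$ for the inner product $\sum_xv(x)f(x)g(x)$, and put

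$$\chi_n=\sum_xf_n(x)(W-\mu-e_Z)(x)\,,\qquad\ell(x)=\sum_{n=1}^Tf_n(x)^2\,.$$

Each $f_n$ is determined by $S,Y_1,\dots,Y_{n-1}$ and is orthogonal to its predecessors. Hence, given $(Z,S)$, the $\chi_n$ are independent standard Normal r.v.'s. Since the map from $Y$ to $\chi$ is triangular, the conditional density of $Y$ at $y$ is the usual Gaussian density, computed with the vectors $g_n$ frozen at their values along $y$.

*The size of $\ell$ at an independent point.* Fix $j\ge10$, and put $u=4^{-j}(f_n(S_{j1}))_{n\le T}$ and $\delta=|u|^2$. Since $\sum_xv(x)\ell(x)=T$, exchangeability in $l$ gives $\mathrm E[\delta]\le T2^{-j}$.

Let $P$ be the law of $(Z,Z',S,Y)$, and let $P^-$ be its law when the term $(j,1)$ is deleted from $W$. The variances remain positive after the deletion, so $\delta<1$. In the coordinates $f_n$, the deletion changes the covariance matrix from the identity $\mathbb I$ to $\mathbb I-uu^\top$ and lowers the mean by $ju$. Therefore

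$$\frac{\mathrm dP^-}{\mathrm dP}=(1-\delta)^{-1/2}\exp\Big(\tfrac12|\chi|^2-\tfrac12(\chi+ju)^\top(\mathbb I-uu^\top)^{-1}(\chi+ju)\Big)\,.$$

For $\delta\le1/2$, it follows that

$$1-\frac{\mathrm dP^-}{\mathrm dP}\le\frac{(|\chi|+j\sqrt\delta)^2}{2(1-\delta)}-\frac{|\chi|^2}2\le\sqrt\delta\,(|\chi|+j)^2\,.$$

For $\delta>1/2$ the last expression exceeds $1$, so it is always an upper bound. Since $\mathrm E[(|\chi|+j)^4]\le16j^4T^2$, the Cauchy-Schwarz inequality bounds the total variation distance between $P$ and $P^-$ by $d_j=4j^2T^{3/2}2^{-j/2}$.

Define $\ell^-$ as $\ell$, but with the variances after the deletion. Writing $f(x)=(f_n(x))_{n\le T}$, we have

$$\ell^-(x)=f(x)^\top(\mathbb I-uu^\top)^{-1}f(x)\ge\ell(x)\,,\qquad16^{-j}\ell^-(S_{j1})=\frac{\delta}{1-\delta}\,.$$

Under $P^-$, both $S_{j1}$ and $Z'$ are uniform and independent of the function $\ell^-$. Passing from $P$ to $P^-$ and back, we obtain

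$$P(\ell(Z')>16^j)\le P(\ell^-(S_{j1})>16^j)+2d_j=P(\delta>1/2)+2d_j\le10j^2T^{3/2}2^{-j/2}\,.$$

Summation over $j$ gives

$$\Theta:=\mathrm E\big[(2+\ell(Z'))^{1/16}\big]\le CT^{3/2}\,.$$

*Growth of information.* Let $\mathcal I_n$ be the mutual information between $Z$ and $(S,Y_1,\dots,Y_n)$, so that $\mathcal I_0=0$. Given $S$ and the earlier observations, $Y_n$ is an invertible affine function of $f_n(Z)+\chi_n$. The Kullback-Leibler divergence of the Normal law with mean $a$ and unit variance from the standard Cauchy law is at most $\log(2+a^2)$, by Jensen's inequality and $\pi<\sqrt{2\pi e}$. Hence

$$\mathcal I_n-\mathcal I_{n-1}\le\mathrm E[\log(2+f_n(Z)^2)]\,.$$

The Donsker-Varadhan inequality, applied to the joint law of $Z$ and $(S,Y_1,\dots,Y_{n-1})$ and to the product of its marginals, gives

$$\tfrac1{16}\mathrm E[\log(2+f_n(Z)^2)]\le\mathcal I_{n-1}+\log\mathrm E\big[(2+f_n(Z')^2)^{1/16}\big]\le\mathcal I_{n-1}+\log\Theta\,.$$

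Thus $\mathcal I_n\le17\,\mathcal I_{n-1}+16\log\Theta$, and so $\mathcal I_T\le17^T\log(CT^{3/2})$. Fano's inequality requires $\mathcal I_T\ge0.4\log N-\log2$. Consequently, for large $A$, both $T$ and $K\ge(T-1)/8$ exceed a positive constant times $\log\log A$. $\square$

**5. Application to the log-concave and Poisson-Tweedie distributions.** If $X$ is square-integrable, take $m=\mathrm{Round}(\mathrm E[X])$ and $s=\max(1,\mathrm{Var}[X]^{1/2})$. By (6), the expected cost is at most $CL(s\max_xp_X(x))$. A log-concave p.f. satisfies $\max_xp_X(x)\le2(1+4\mathrm{Var}[X])^{-1/2}$ (Bobkov *et al.*, 2022). Hence the expected cost is bounded by an absolute constant over this whole family, which includes the Poisson and Binomial laws, and the mode need not be known.

In contrast, $A_m$ is unbounded over the family. For the uniform law on $n\geq2$ consecutive integers, the integral $c$ has order $(\log n)/n$, and (2) forces $k_m\ge(n-1)^2/(4n)$. Thus $A_m$ grows at least as $\sqrt{\log n}$.

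The example which motivated Barabesi and Pratelli (2012) is the Poisson-Tweedie distribution, with c.f.

$$\phi_X(t)=e^{(b/a)[(1-\beta)^a-(1-\beta e^{it})^a]}\,.$$

We consider $a\in(0,1)$, $b>0$ and $\beta\in(0,1]$. Generators specific to this family are discussed by Baccini *et al.* (2016). The r.v. $X$ is compound Poisson, and its jumps of size $n\ge1$ have intensity

$$\nu_n=\frac ba\Big|\binom an\Big|\beta^n\asymp b\,\beta^nn^{-1-a}\,.$$

In this section the constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $a$.

We have $c\ge p_X(0)\ge e^{-b/a}$ and $p_X(n)\ge p_X(0)\nu_n$, while (2) gives $k_m\ge(n^2/4)\min(p_X(0),p_X(n))$ for all $m$. The choice $n=\lceil1/(1-\beta)\rceil$ shows that, for fixed $a$ and $b$, the quantity $\inf_mA_m$ grows at least as $(1-\beta)^{-(1-a)/2}$ when $\beta\to1$. For $\beta=1$, which is the Discrete Stable case, the mean is infinite and their algorithm does not apply.

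For the present generator, put $\Psi(r)=\sum_n\nu_n\min(1,n^2/r^2)$. Let $s$ be the least $r\ge1$ with $\Psi(r)\le1$, and let $m=\mathrm{Round}(\sum_{n\le s}n\nu_n)$.

**Result 6.** With these values of $m$ and $s$, the expected cost of the generator of Section 2 is bounded by a constant depending only on $a$, uniformly in $b>0$ and $\beta\in(0,1]$.

**Proof.** For $r\ge1$, let $V(r)=r^{-2}\sum_{n\le r}n^2\nu_n$. Since $\beta^n$ is nonincreasing in $n$,

$$\sum_{n>r}(n/r)^{a/2}\nu_n\lesssim b\,\beta^rr^{-a}\lesssim V(r)\,.\tag{10}$$

In particular $V\asymp\Psi$. Moreover, $r^aV(r)$ is comparable to $b$ times the average of $\beta^n$ over $n\le r$ with weights $n^{1-a}$, and this average is nonincreasing in $r$.

If $s>1$, then $\Psi(s)=1$, and hence $V(r)\gtrsim(s/r)^a$ for $1\le r\le s$. For $\pi/s\le t\le\pi$, it follows that

$$-\log|\phi_X(t)|=\sum_n\nu_n(1-\cos nt)\ge2V(\pi/t)\gtrsim(st)^a\,.$$

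Integrating $|\phi_X|$ gives $s\max_xp_X(x)\lesssim1$. This bound is trivial if $s=1$.

Write $X=X'+X''$, where $X'$ collects the jumps not exceeding $s$. Then $\mathrm{Var}[X']=s^2V(s)\le s^2$ and $|\mathrm E[X']-m|\le1/2$. By (10) and the subadditivity of $v\mapsto v^{a/2}$, we also have $\mathrm E[(X''/s)^{a/2}]\lesssim1$. Therefore $\mathrm E[(|X-m|/s)^{a/2}]\lesssim1$. Since $L(v)\lesssim1+v^{a/2}$, both terms in (6) are bounded. $\square$

Since the proof shows that $\max_xp_X(x)\lesssim1/s$, the closed-form variant of Result 4, used with a suitable $c\asymp1/s$, has uniformly bounded expected cost as well.

**6. Conclusions and future directions.** Every integer-valued r.v. can be generated exactly from its c.f. with an expected number of integrations which is doubly logarithmic in its normalized spread. Over the laws satisfying inequality (2), the best worst-case expected cost has order $\log\log A$, whereas direct rejection costs $A$. Dirichlet kernels alone achieve order $\log A$.

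The absolute constants are large and have not been optimized, so the original algorithm remains preferable when $A_m$ is small. Two questions are left open: whether the doubly logarithmic order can be attained with closed-form kernels, and how the generators compare once the cost and the error of numerical quadrature are included.

**References**

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *Proceedings of FOCS 2011*.

Baccini, A., Barabesi, L. and Stracqualursi, L. (2016). Random variate generation and connected computational issues for the Poisson-Tweedie distribution. *Computational Statistics* 31, 729-748.

Barabesi, L. and Pratelli, L. (2012). A note on a universal random variate generator for integer-valued random variables. arXiv:1211.0815.

Barabesi, L. and Pratelli, L. (2015). Universal methods for generating random variables with a given characteristic function. *Journal of Statistical Computation and Simulation* 85.

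Bobkov, S.G., Marsiglietti, A. and Melbourne, J. (2022). Concentration functions and entropy bounds for discrete log-concave distributions. *Combinatorics, Probability and Computing* 31.

Devroye, L. (1981). On the computer generation of random variables with a given characteristic function. *Computers and Mathematics with Applications* 7, 547-552.

Devroye, L. (1991). Algorithms for generating discrete random variables with a given generating function or a given moment sequence. *SIAM Journal on Scientific and Statistical Computing* 12, 107-126.

Diakonikolas, I., Kane, D.M. and Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. *Proceedings of COLT 2016*. arXiv:1505.00662.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25. arXiv:1308.1562.

Indyk, P., Price, E. and Woodruff, D.P. (2011). On the power of adaptivity in sparse recovery. *Proceedings of FOCS 2011*. arXiv:1110.3850.

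Jayaram, R. and Woodruff, D.P. (2018). Perfect $L_p$ sampling in a data stream. *Proceedings of FOCS 2018*.

Jowhari, H., Sağlam, M. and Tardos, G. (2011). Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *Proceedings of PODS 2011*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93-115.

Price, E. and Woodruff, D.P. (2013). Lower bounds for adaptive sparse recovery. *Proceedings of SODA 2013*. arXiv:1205.3518.

Tenenbaum, G. (1995). *Introduction to Analytic and Probabilistic Number Theory*. Cambridge University Press.
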